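# Learner-aware Teaching under an Unknown Worldview: Round Complexity and Spherical Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse reinforcement learner with hard constraints answers a demonstration with the closest behavior that it is willing to perform. Existing adaptive teachers for such a learner need not know its constraints, but they assume that they know how it measures closeness. We ask how accurate this knowledge must be. Suppose that the learner sees the $d$ reward features through an unknown linear map with condition number at most $\rho$. We show that the optimal number of teaching rounds equals, up to polynomial factors, the largest size of a spherical code in $\mathbb R^d$ with inner products at most $\big(\frac{\rho-1}{\rho+1}\big)^2$. In particular, polynomially many rounds suffice if and only if $\rho=1+O(d^{-1/4})$. Exponential lower bounds hold already for small environments and learners that only reweight features. They disappear once the teacher knows one feasible behavior in the interior of the set of all behaviors.

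## 1 Introduction

In inverse reinforcement learning (IRL), a *learner* acquires a skill by matching the feature expectations of a *teacher's* demonstrations [3]. Tschiatschek et al. [1] introduced learners with their own constraints, which project a demonstration onto the set of behaviors they accept. They also designed two adaptive teachers for unknown constraints. Both assume that the learner projects in the teacher's Euclidean norm.

Features, however, have no canonical units. An auto-pilot that cannot reproduce a demonstrated route must trade an error in travel time against an error in fuel use. Its teacher may know the exchange rate only roughly. This is harmless if the learner can imitate exactly, and it is harmless if the teacher knows the constraints. We study what happens otherwise: *how well must a teacher know the way in which a constrained learner compares behaviors?*

Let $A(d,s)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $s$. If the learner's norm is known up to a linear distortion $\rho$, we prove that the optimal number of rounds is
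$$A\Big(d,\Big(\frac{\rho-1}{\rho+1}\Big)^2\Big)$$
up to factors polynomial in $d$, $\rho$ and the number of bits of accuracy. Our main contributions are:

I. We formalize teaching when both the constraints and the learner's view of the features are unknown (Sections 2 and 3).

II. We prove an exponential lower bound in an environment with $O(d)$ states, and we turn spherical codes into hard teaching problems (Section 4).

III. We design a teacher that matches the code bound, and we locate the threshold for polynomial teaching at $\rho-1\asymp d^{-1/4}$ (Sections 5.1 and 5.2).

IV. We show that one known interior behavior makes the number of rounds polynomial in $d$ and $\log\rho$ (Section 5.3).

## 2 Problem Setting

**Environment.** We work with a finite discounted Markov decision process (MDP) whose reward features $\phi_r$ take values in $[0,1]^d$. A policy $\pi$ has discounted feature expectations $\mu_r(\pi)$ and reward $\langle w,\mu_r(\pi)\rangle$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball, and assume $|w|\le1$ and $d\ge2$. The set $\Omega$ of all vectors $\mu_r(\pi)$ is a polytope, with diameter $D$.

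**Interaction.** We use the protocol of [1, Section 5]. The teacher knows the MDP and $w$. In each round it demonstrates a point $x\in\Omega$ and observes the feature expectations $y$ of the learner's policy, which we call the *response*. Both vectors are communicated exactly. We count rounds and do not restrict computation.

## 3 Learner Model

**Constraints and worldview.** The learner's constraints define a nonempty compact convex set $K\subseteq\Omega$. As in Haug et al. [2], the learner perceives the features $F\phi_r$, where the matrix $F$ is its *worldview*. We take $F$ to be invertible with condition number at most $\rho$. After scaling, $M=F^\top F$ satisfies $I\preceq M\preceq\rho^2I$. The response to $x$ is
$$y=\arg\min_{z\in K}\|x-z\|_M,\qquad \|v\|_M^2:=\langle v,Mv\rangle .$$
The case $\rho=1$ is the learner of [1, Section 5]. A diagonal $F$ describes a learner that weights the features in its own way.

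**Teaching objective.** The teacher knows $\rho$, but neither $K$ nor $M$. A response $y$ is *$\varepsilon$-optimal* if
$$\langle w,y\rangle\ge\max_{z\in K}\langle w,z\rangle-\varepsilon D .$$
Seeing one such response is enough: the teacher can finish by demonstrating the best response so far, which the learner reproduces.

Let $T(d,\rho,\varepsilon)$ be the least $n$ with the following property. Every MDP with $d$ features has a possibly randomized teacher that, for every learner $(K,M)$, obtains an $\varepsilon$-optimal response within $n$ rounds with probability at least $1/2$. Throughout, we abbreviate
$$t:=\frac{\rho-1}{\rho+1},\qquad s:=t^2,\qquad \tau:=\frac{1-s}{10d}\ge\frac1{10d\rho}.\tag{1}$$

**Key challenge.** A response $y\neq x$ shows that $K$ lies in a halfspace with normal $M(x-y)$. If $M$ is known, classical cutting-plane methods therefore apply. If $M$ is unknown, the teacher could compensate by perturbing its demonstrations in opposite directions. But demonstrations must lie in $\Omega$, and at a corner of $\Omega$ opposite directions are not available.

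## 4 Limits of Teaching under an Unknown Worldview

### 4.1 A Small Environment with Unknown Feature Weights

Our first learners avoid a set of states and reweight the features. Their constraints do not prevent them from behaving optimally.

**Theorem 1.** *For every even $d$ and every $\rho>1$, there are an MDP with $3d/2+2$ states and two actions, and a finite family of learners, such that:*

1. *Each learner forbids a set of states and has a diagonal worldview with entries in $\{1,\rho\}$.*
2. *Each learner has a feasible policy that is optimal in the unconstrained MDP.*
3. *For any teacher and a uniformly random learner, with probability at least $1-n\exp(-t^4d/4)$, the first $n$ responses all have the minimum reward of the MDP, which is strictly below the maximum.*

For example, take 200 features and weights that differ by a factor of 10. Then an MDP with 302 states forces more than $10^9$ rounds before any improvement has probability $1/2$.

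### 4.2 Environments from Spherical Codes

The next construction places a spherical code on the rim of a cone of slope $t$. The learner stays at the apex until a demonstration has overlap greater than $t^2$ with its own codeword.

**Theorem 2.** *For $\rho>1$ and $0<\varepsilon<t/2$,*
$$T(d,\rho,\varepsilon)\ge\frac{A(d,t^2)}{1600\,d^3\rho}.$$

Both theorems are proved in Appendix C.

## 5 Learner-aware Teaching under an Unknown Worldview

### 5.1 An Adaptive Teacher Using Probes: AdAware-Probe

Our teacher maintains an ellipsoid built from earlier responses. Its long axes span the directions in which the learner is known to move. In the remaining directions, the teacher tries a set of small perturbations, called *probes*. These are chosen so that a learner who can move in such a direction must do so for some probe, whatever its worldview. Appendix D gives the full specification.

> **Algorithm 1: AdAware-Probe**
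>
> Record one response. Then repeat the following stage. As soon as a response falls outside the current ellipsoid, record it and begin a new stage.
>
> 1. Compute the ellipsoid, a point $c\in K$, and the span $L$ of the long axes.
> 2. Demonstrate probes around $c$ in directions orthogonal to $L$.
> 3. Use demonstrations near $c+L$ as approximate membership tests. With these tests, optimize each signed coordinate of $L$ and then the reward.
> 4. Stop and return the best response seen.

The main step in the analysis shows that a large spherical code is the only obstruction to a small set of probes.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\rho\ge1$ and $\varepsilon\in(0,1)$, the deterministic teacher AdAware-Probe obtains an $\varepsilon$-optimal response from every learner within*
$$A(d,t^2)\cdot\rho\,\big(d+\log(\rho/\varepsilon)\big)^C$$
*rounds.*

The set $K$ need not be a polytope or have interior points, and the bound does not depend on how thin it is.

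### 5.2 The Optimal Number of Rounds

Theorems 2 and 3 determine $T$ up to polynomial factors. They also give the exact order of the distortion that a teacher can tolerate.

**Corollary 4.** *Let $\rho_d\ge1$ be any sequence. Then $T(d,\rho_d,1/d)$ is bounded by a polynomial in $d$ if and only if $\rho_d=1+O(d^{-1/4})$.*

The proof is in Appendix B. For fixed $\rho>1$ and fixed $\varepsilon<t/2$, finding the exponential growth rate of $T$ is the same problem as finding that of spherical codes. For instance, $\rho=3+2\sqrt2$ gives $t^2=1/2$. At this distortion, $T$ is the kissing number of $\mathbb R^d$, up to a factor polynomial in $d$.

### 5.3 Teaching from an Interior Behavior

The hard learners of Section 4 stay at a corner of $\Omega$. One feasible point away from the boundary removes the difficulty.

**Theorem 5.** *Let $\alpha,\varepsilon\in(0,1)$. Suppose that the teacher knows, or has observed, a point $y_0\in K$ at distance at least $\alpha D$ from the relative boundary of $\Omega$. Then it can deterministically obtain an $\varepsilon$-optimal response within $\big(d+\log\frac{\rho}{\alpha\varepsilon}\big)^C$ rounds, for an absolute constant $C$.*

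The point $y_0$ may lie on the boundary of $K$. Any feasible policy that gives every action positive probability provides such a point for some $\alpha>0$.

## 6 Related Work

The closest work is that of Tschiatschek et al. [1], from which we take the projecting learner and the protocol. Their teachers use the normal $x-y$ or move along $w$, and both analyses rely on $M=I$. Linear worldviews are due to Haug et al. [2]. There the teacher knows the worldview, the learner is unconstrained, and under exact matching the loss comes from the kernel of $F$. Our worldviews have no kernel, so the difficulty arises only in combination with unknown constraints.

Kamalaruban et al. [4] study interactive teaching of IRL learners that update incrementally. Liu et al. [5] teach a supervised gradient learner whose features are an unknown linear image of the teacher's. Neither considers unknown constraints on the learner's behavior.

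In computational geometry, Har-Peled et al. [6] explore a set through exact or approximate Euclidean nearest-neighbor queries. Their dimension-free algorithm uses an approximation factor $1+O(\varepsilon^2)$ and queries far from the set. Our queries are confined to $\Omega$, and $\rho$ does not shrink with the accuracy.

Several tools in our proofs are classical. Optimization from membership tests is due to Yudin and Nemirovskii, and we use the form in [7]. The determinant potential is familiar from linear bandits [8]. We also use Kantorovich's inequality and Turán's theorem. The estimates on codes in Appendix B are variants of known results [9, 10, 11], and we claim no new bound on $A(d,s)$.

## 7 Conclusions and Outlook

We determined, up to polynomial factors, the number of rounds needed to teach a constrained learner with an unknown linear worldview. Unknown constraints and an unknown worldview are each manageable alone. Together they cost as many rounds as there are points in an optimal spherical code.

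Our upper bounds use very precise observations, and we have not optimized the exponent $C$. Natural next questions concern sampled trajectories, the exact growth rate for diagonal worldviews, and environments in which every state has positive initial probability.

## References

[1] S. Tschiatschek, A. Ghosh, L. Haug, R. Devidze, A. Singla. Learner-aware teaching: Inverse reinforcement learning with preferences and constraints. *NeurIPS*, 2019.

[2] L. Haug, S. Tschiatschek, A. Singla. Teaching inverse reinforcement learners via features and demonstrations. *NeurIPS*, 2018.

[3] P. Abbeel, A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.

[4] P. Kamalaruban, R. Devidze, V. Cevher, A. Singla. Interactive teaching algorithms for inverse reinforcement learning. *IJCAI*, 2019.

[5] W. Liu, B. Dai, X. Li, Z. Liu, J. M. Rehg, L. Song. Towards black-box iterative machine teaching. *ICML*, 2018.

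[6] S. Har-Peled, N. Kumar, D. M. Mount, B. Raichel. Space exploration via proximity search. *Discrete Comput. Geom.* 56, 2016.

[7] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] V. Dani, T. P. Hayes, S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[9] G. A. Kabatiansky, V. I. Levenshtein. Bounds for packings on the sphere and in space. *Probl. Inf. Transm.* 14, 1978.

[10] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.

[11] R. A. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity* 23, 2007.

## A List of Appendices

- Appendix B collects facts on spherical codes and proves Corollary 4.
- Appendix C proves Theorems 1 and 2.
- Appendix D specifies AdAware-Probe and proves Theorems 3 and 5.

## B Background on Spherical Codes (Section 5.2)

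The first lemma lets us change the dimension and the inner product slightly.

**Lemma 1.** *With $s$ and $\tau$ as in (1), $A(d,s+\tau)\le 80d^2\rho\,A(d-1,s-\tau)$.*

*Proof.* Take a code of size $A(d,s+\tau)$ and a uniformly random unit vector $\nu$. For a codeword $a$, the variable $X=\langle a,\nu\rangle$ is symmetric, with $X^2\le1$ and $\mathbb EX^2=1/d$. Hence $\Pr[X\ge1/\sqrt{2d}]\ge1/(4d)$.

Divide the latitudes from $\arcsin(1/\sqrt{2d})$ to $\pi/2$ into at most $2/\tau$ intervals of length at most $\tau$. For some pole $\nu$, one interval contains at least a fraction $\tau/(8d)\ge1/(80d^2\rho)$ of the code. Move these codewords along meridians to the lower end $\varphi$ of the interval. Each moves by at most $\tau$, so their inner products are now at most $s+3\tau$.

Write the moved points as $\nu\sin\varphi+b\cos\varphi$, with unit vectors $b\perp\nu$. Any two of them satisfy
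$$1-\langle b,b'\rangle\ge\frac{1-s-3\tau}{\cos^2\varphi}\ge(1-s-3\tau)\Big(1+\frac1{2d}\Big)\ge1-s+\tau,$$
where we used $(1-s)/(2d)=5\tau$. The vectors $b$ form the required code in $\nu^\perp$. ∎

**Lemma 2.** *(a) If $0\le s\le1/5$ and $k=\max\{1,\lceil22s^2d\rceil\}$, then $A(d,s)\le3(2ed/k)^{k+1/2}$.*

*(b) For every fixed integer $k\geq1$ and all large $d$, $A(d,2k/\sqrt d)\ge(\sqrt d/2)^{k+1}$.*

*Proof.* (a) Note that $k\le d$, and put $q=\sqrt{k/(2ed)}\ge2s$. Let $X=\langle a,a'\rangle$ for independent uniform elements $a,a'$ of a code of size $n$. Welch's inequality [10] states that $\mathbb EX^{2k}\ge\binom{d+k-1}{k}^{-1}$, and this is at least $q^{2k}$. Also $\mathbb EX^{2k+1}=|\mathbb E\,a^{\otimes(2k+1)}|^2\ge0$. Therefore
$$q^{2k+1}\le\mathbb E|X|^{2k+1}\le2\,\mathbb E\max\{X,0\}^{2k+1}\le\frac2n+2s^{2k+1}\le\frac2n+\frac{q^{2k+1}}4 .$$
Rearranging gives the claim.

(b) We use the construction in [11]. Choose a prime $p\in[\sqrt d/2,\sqrt d]$. The graphs of the $p^{k+1}$ polynomials of degree at most $k$ over $\mathbb F_p$ have $p$ points each, and any two share at most $k$ points. Take their normalized indicator vectors in $\mathbb R^{p^2}$. ∎

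*Proof of Corollary 4.* If $\rho_d=1+O(d^{-1/4})$, then $s^2d=O(1)$. Theorem 3 and Lemma 2(a) give a polynomial bound.

Otherwise, for every fixed $k$, infinitely many $d$ satisfy $t^2\ge2k/\sqrt d$. Since $T$ is nondecreasing in $\rho$, we may decrease $\rho_d$ until equality holds. For large $d$ we then have $\rho_d\le2$ and $1/d<t/2$. Theorem 2 and Lemma 2(b) give $T\ge c_k\,d^{(k+1)/2-3}$ with $c_k>0$. As $k$ is arbitrary, there is no polynomial bound. ∎

## C Details for the Limits of Teaching (Section 4)

We use three observations in both proofs.

First, translating and scaling $\Omega$ does not change the problem. We may therefore specify features in $[-2,2]^d$ and afterwards apply $\phi\mapsto\frac12\mathbf 1+\frac14\phi$.

Second, if $K$ is a segment $[0,u]$, then minimizing $\|x-\lambda u\|_M^2$ over $\lambda\in[0,1]$ shows that
$$\text{the response to }x\text{ is nonzero}\iff\langle x,Mu\rangle>0.\tag{2}$$

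Third, suppose that each $x\in\Omega$ draws a nonzero response from at most a fraction $p$ of a family of learners. Fix the teacher's randomness, and consider the $n$ demonstrations it gives when all responses are $0$. A learner who answers $0$ to each of them produces exactly this interaction. So a uniformly random learner gives a nonzero response within $n$ rounds with probability at most $np$.

### C.1 Proof of Theorem 1

Let $d=2k$. In the initial state, the action "rest" leads to an absorbing state, and the action "work" leads to a uniformly random state $j\in\{1,\dots,k\}$. The two actions in state $j$ lead to absorbing states $(j,+)$ and $(j,-)$. The state $(j,\pm)$ has features $(t\pm1)e_{2j-1}+(t\mp1)e_{2j}$. All other states have features $0$. Let $w=\mathbf 1/d$.

For $\omega\in[-1,1]^k$, put $a_\omega=(\omega_1,-\omega_1,\dots,\omega_k,-\omega_k)$ and $u_\omega=a_\omega+t\mathbf 1$. Consider a policy that works with probability $\lambda$ and chooses $(j,+)$ with probability $(1+\omega_j)/2$. Up to the common factor $\gamma^2/(k(1-\gamma))$, where $\gamma$ is the discount factor, its feature expectations are $\lambda u_\omega$ and its reward is $\lambda t$.

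The learner $\theta\in\{\pm1\}^k$ forbids the states $(j,-\theta_j)$. Its feasible set is $[0,u_\theta]$, and $u_\theta$ is optimal in $\Omega$. Let $M_\theta$ be diagonal, with entry $1$ where $a_\theta$ is $1$ and entry $\rho^2$ where $a_\theta$ is $-1$. Since $1+t=\rho(1-t)$, we have $M_\theta u_\theta=\rho(a_\theta-t\mathbf 1)$. Hence
$$\langle\lambda u_\omega,M_\theta u_\theta\rangle=2\lambda\rho\,\big(\langle\omega,\theta\rangle-kt^2\big).$$
By Hoeffding's inequality, this is positive for at most a fraction $\exp(-kt^4/2)=\exp(-t^4d/4)$ of the learners. Now apply (2) and the third observation. ∎

### C.2 Proof of Theorem 2

Let $a_1,\dots,a_N\in e_d^\perp$ be unit vectors with pairwise inner products at most $s-\tau$, where $N=A(d-1,s-\tau)$. Put $u_i=a_i+te_d$ and $w=e_d$.

The initial state has features $0$, and its actions lead to absorbing states with features $0,u_1,\dots,u_N$. Up to scaling, $\Omega=\operatorname{conv}\{0,u_1,\dots,u_N\}$ and $D\le2$. Learner $i$ forbids the states with features $u_j$ for $j\ne i$, so its feasible set is $[0,u_i]$. The response $0$ loses $t>\varepsilon D$.

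Give learner $i$ the matrix
$$M_i=I+\tfrac{\rho^2-1}{2}(a_i-e_d)(a_i-e_d)^\top ,$$
whose eigenvalues are $1$ and $\rho^2$. From $u_i=\frac{1+t}2(a_i+e_d)+\frac{1-t}2(a_i-e_d)$ and $1+t=\rho(1-t)$, we obtain $M_iu_i=\rho(a_i-te_d)$. Thus
$$\langle u_j,M_iu_i\rangle=\rho\,\big(\langle a_j,a_i\rangle-s\big).$$
This equals $10d\rho\tau$ for $j=i$, and it is at most $-\rho\tau$ otherwise. For a demonstration $x=\sum_j\lambda_ju_j$ with $\lambda_j\ge0$, it follows that
$$\langle x,M_iu_i\rangle\le\rho\tau\Big((10d+1)\lambda_i-\sum_j\lambda_j\Big).$$
The right-hand side is positive for at most $10d$ indices $i$. By (2) and the third observation, success with probability $1/2$ needs at least $N/(20d)$ rounds. Finally, Lemma 1 gives $N\ge A(d,s)/(80d^2\rho)$. ∎

## D Details for AdAware-Probe (Section 5)

### D.1 Probe sets

Let $U$ be a set of unit vectors in a subspace $W\subseteq\mathbb R^d$. We call $S\subseteq U$ a *$\beta$-probe set* for $U$ if the following holds. For every $u\in U$ and every symmetric operator $N$ on $W$ with $I\preceq N\preceq\rho^2I$, some $x\in S$ satisfies $\langle x,Nu\rangle\ge\beta$.

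**Proposition 1.** *Every such $U$ has a $(\tau/4)$-probe set of size at most $1+2d\ln(9/\tau)\,A(d,s+\tau)$.*

*Proof.* For a unit vector $u$, the inequality $(N-I)(\rho^2I-N)\succeq0$ gives
$$(1+\rho^2)\langle u,Nu\rangle\ge|Nu|^2+\rho^2\ge2\rho|Nu|.$$
So $v=Nu/|Nu|$ satisfies Kantorovich's bound
$$\langle u,v\rangle\ge\frac{2\rho}{1+\rho^2}=\frac{1-s}{1+s}.\tag{3}$$
Let $V$ be the set of unit vectors $v\in W$ that satisfy (3) for some $u\in U$, and choose one such $u=u(v)$ for each. Take a $(\tau/4)$-net $V_0\subseteq V$ of size at most $(9/\tau)^d$. Say that $v$ *covers* $v'$ if $\langle u(v),v'\rangle\ge\tau/2$. By (3), each $v$ covers itself.

Associate with $v$ the vectors $a=(u(v)+v)/2$ and $b=(u(v)-v)/2$. By (3),
$$|a|^2\ge\frac1{1+s}\ge\frac12,\qquad |b|^2=1-|a|^2\le s|a|^2 .$$
Join distinct $v,v'$ by an edge if $\langle a,a'\rangle>(s+\tau)|a||a'|$. For an edge,
$$\langle u(v),v'\rangle+\langle u(v'),v\rangle=2\langle a,a'\rangle-2\langle b,b'\rangle\ge2\tau|a||a'|\ge\tau ,$$
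so one endpoint covers the other. For an independent set, the vectors $a/|a|$ form a spherical code. Every independent set therefore has size at most $A':=A(d,s+\tau)$.

Consider any $n\ge1$ elements of $V_0$, spanning $E$ edges. Turán's theorem gives $2E+n\ge n^2/A'$. There are at least $E+n$ ordered covering pairs, so one element covers at least $n/(2A')$ of the $n$ elements. Choosing greedily, we cover $V_0$ with at most $1+2A'\ln|V_0|$ elements $v$. Let $S$ consist of the corresponding vectors $u(v)$.

Given $u$ and $N$, the vector $Nu/|Nu|$ lies in $V$, and hence within $\tau/4$ of a covered element. So some $x\in S$ has $\langle x,Nu\rangle\ge\frac\tau4|Nu|\ge\frac\tau4$. ∎

### D.2 Optimization from membership tests

Weak linear optimization over a convex body with known inner and outer balls reduces to weak membership in deterministic oracle-polynomial time [7, Section 4.3, Theorem 4.3.2 and its corollaries]. We use this in the following form.

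**Fact.** *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge2$ and $1\le k\le m$. Let $J\subset\mathbb R^k$ be compact and convex with $2^{-m}\mathbb B\subseteq J\subseteq2^m\mathbb B$, and let $|f|\le2^m$. Suppose that a test accepts every point of $J$ and rejects every point at distance more than $2^{-m^{C_0}}$ from $J$. Then a deterministic algorithm finds, with at most $m^{C_0}$ tests, a point $p\in J$ with $\langle f,p\rangle\ge\max_{z\in J}\langle f,z\rangle-2^{-m}$.*

To obtain this form, round $f$ and run weak optimization, both with tolerance $\eta=2^{-10m}$. The output lies within $\eta$ of $J$. It is $\eta$-optimal against all points at depth $\eta$ in $J$, and these include $(1-2^m\eta)J$. Dividing the output by $1+2^m\eta$ moves it into $J$. The polynomial running time bounds both the number of tests and the bit length of their tolerances.

### D.3 Specification of the algorithm

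**Parameters.** Scale so that $D=1$, and translate so that the first recorded response is $0$. Given a probe margin $\beta\in(0,1]$, put $g=\beta^2/(2\rho^3)$. Choose an integer $m\ge\max\{d,m_0\}$ with $2^m\ge\max\{\rho,1/g,2/\varepsilon\}$. Here $m_0\ge4$ is an absolute constant fixed in Proposition 2. Put
$$\zeta=2^{-m^{C_0}-5m-8},\qquad\delta=\zeta^{d+1}.$$

**Step 1: the ellipsoid.** Let the $n$ recorded responses, including $0$, be the columns of a matrix $Y$. Use orthonormal coordinates in which $YY^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d\geq0$. Define
$$c=\frac{Y\mathbf 1}{2n},\qquad\mathcal E=\Big\{z:\sum_i\frac{z_i^2}{\sigma_i^2+\delta^2}\le1\Big\}.$$
A response outside $\mathcal E$ is called *new*. It is appended to $Y$ and ends the stage.

One of the $d+1$ intervals $(\zeta^{j+1},\zeta^j]$, $0\le j\le d$, contains no $\sigma_i$. Call it $(\zeta r,r]$. Let $k$ be the number of $\sigma_i$ above $r$, and let $L$ be the span of the first $k$ axes. Let $\Pi$ be the orthogonal projection onto $W=L^\perp$.

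Define $\iota(z)=(z_i/\sigma_i)_{i\le k}$, so that $|\iota(z)|\le|z|/r$. For $p\in\mathbb R^k$, let $\ell(p)$ be the unique point of $L$ with $\iota(\ell(p))=p$. Finally, put
$$h=\frac{7\rho\zeta r}{g},\qquad H=9ndh,\qquad\xi=\frac{2\rho H}{r}=\frac{126\,nd\rho^2\zeta}{g}.$$

**Step 2: probing.** Take a $\beta$-probe set $S$ for
$$U=\{u\in W:|u|=1,\ c+hu\in\Omega\}.$$
Demonstrate $c+\frac h2x$ for each $x\in S$. These points lie in $\Omega$ by convexity, since $c\in K$.

**Step 3: optimization.** The test for $p\in\mathbb R^k$ rejects if $|p|>4d$. Otherwise it demonstrates the Euclidean projection of $c+\ell(p)$ onto $\Omega$. It accepts if and only if the response $y$ satisfies
$$|y-c-\ell(p)|\le2\rho H.\tag{4}$$
Run the algorithm of the Fact with this test, for $f=\pm e_1,\dots,\pm e_k$ and for $f=(\sigma_iw_i)_{i\le k}$. Apply the test once more to each output. If $k=0$, only test $p=0$ and regard it as the output.

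### D.4 Analysis

**Proposition 2.** *For suitable absolute constants $m_0$ and $C_1$, every stage has $n\le m^{C_1}\le2^{m-1}$.*

*Proof.* Let $G=\delta^2I+YY^\top$. Appending a new response $y$ multiplies $\det G$ by $1+y^\top G^{-1}y>2$. All columns of $Y$ have length at most $1$, so
$$2^{n-1}\le(1+n/\delta^2)^d .$$
If $n\le2^m$, this gives $n\le1+d\,(m+1+2\log_2(1/\delta))\le m^{C_1}$, where $C_1$ depends only on $C_0$. Choose $m_0$ so that $m^{C_1}\le2^{m-1}$ for all $m\ge m_0$. Since $n$ starts at $1$ and grows by one per stage, the claim follows by induction. ∎

By the choice of $\zeta$, we now have
$$2\xi\le2^{-m^{C_0}}\le2^{-m}.\tag{5}$$

**Proposition 3.** *A stage without a new response contains an $\varepsilon$-optimal response.*

*Proof.* We begin with two observations. By the singular value decomposition, $\ell(p)=Yb$ for some $b$ with $|b|=|p|$. If $|p|\le1/(2n)$, then $c+Yb$ combines the columns of $Y$ with coefficients in $[0,1/n]$. Since $0\in K$,
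$$c+\ell(p)\in K\quad\text{whenever }|p|\le\tfrac1{2n}.\tag{6}$$
Next, $c\in\frac12\mathcal E$, so every response $y$ of this stage has $y-c\in\frac32\mathcal E$. We have $\delta\le\sigma_i$ for $i\le k$, and $\delta,\sigma_i\le\zeta r$ for $i>k$. Hence
$$|\iota(y-c)|\le3,\qquad|\Pi(y-c)|\le3\zeta r.\tag{7}$$

*(i) The set $K$ contains no point $c+hu$ with $u\in W$ and $|u|=1$.*

Suppose that it does, so that $u\in U$. Define a quadratic form on $W$ by
$$\|v\|_N^2=\langle v,Nv\rangle:=\min_{l\in L}\|v-l\|_M^2 .$$
Since $v\perp L$, we have $I\preceq N\preceq\rho^2I$. So some $x\in S$ satisfies $\langle x,Nu\rangle\ge\beta$. With $\lambda=\beta/\rho^2\le1$, we get $\|x-\lambda u\|_N^2\le\|x\|_N^2-\beta^2/\rho^2$. As $\|x\|_N\le\rho$, this implies
$$\|x-\lambda u\|_N\le\|x\|_N-g .$$
Let $l\in L$ attain the minimum that defines $\|x-\lambda u\|_N$. By orthogonality, $|l|\le|x-\lambda u-l|\le\rho$. Thus $|\iota(hl)|\le h\rho/r=\xi/(18nd)$, and (6) gives $c+hl\in K$. Also $c+h\lambda u\in K$, so the midpoint $c+\frac h2(\lambda u+l)$ lies in $K$.

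The response $y$ to $c+\frac h2x$ is at least as close to the demonstration as this midpoint. Therefore
$$\big\|\tfrac h2x-\Pi(y-c)\big\|_N\le\big\|c+\tfrac h2x-y\big\|_M\le\tfrac h2\big(\|x\|_N-g\big).$$
The triangle inequality gives $\|\Pi(y-c)\|_N\ge hg/2$. Hence $|\Pi(y-c)|\ge hg/(2\rho)=3.5\,\zeta r$, contradicting (7).

*(ii) If $z\in K$ and $|\iota(z-c)|\le4d$, then $|\Pi(z-c)|\le H$.*

Write $z=c+\ell(p)+q$ with $q\in W$. By (6), the point $z'=c-\ell(p)/(8nd)$ lies in $K$. So does
$$\frac{z+8nd\,z'}{1+8nd}=c+\frac{q}{1+8nd}.$$
By (i) and convexity, $|q|<(1+8nd)h\le H$.

*(iii) The Fact applies to the test and the set $J=\iota(K-c)\cap4d\,\mathbb B$.*

By (6) and Proposition 2, $2^{-m}\mathbb B\subseteq J\subseteq2^m\mathbb B$. The objectives have length at most $\sqrt n\le2^m$.

Let $p\in J$. By (ii), some $z\in K$ lies within $H$ of $c+\ell(p)$. The demonstration $x$ is the projection of $c+\ell(p)$ onto $\Omega$, and $z\in\Omega$. So $x$ lies within $H$ of both $c+\ell(p)$ and $z$. Moreover,
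$$|y-x|\le\|y-x\|_M\le\|z-x\|_M\le\rho H .$$
Thus (4) holds and the test accepts.

Conversely, suppose that the test accepts $p$. Then $p'=\iota(y-c)$ lies within $\xi$ of $p$, so $|p'|\le4d+\xi$. The set $\iota(K-c)$ is convex and contains $0$ and $p'$. Hence $p'$ is within $\xi$ of $J$, and $p$ is within $2\xi$ of $J$. By (5), this is the required tolerance.

*(iv) Every $z\in K$ satisfies $|\iota(z-c)|\le4d$.*

Otherwise, by convexity, $J$ contains a point of length $4d$. This point has a coordinate of absolute value at least $4$. One of the runs with $f=\pm e_i$ then outputs a point $p\in J$ with $|p|\ge4-2^{-m}$. The final test of $p$ accepts, so its response satisfies $|\iota(y-c)|\ge4-2^{-m}-\xi>3$. This contradicts (7).

*(v) Conclusion.*

Let $f=(\sigma_iw_i)_{i\le k}$, so that $\langle w,\ell(p)\rangle=\langle f,p\rangle$. Put $f^*=\max_{p\in J}\langle f,p\rangle$. By (ii) and (iv), every $z\in K$ has
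$$\langle w,z-c\rangle\le f^*+H .$$
By the Fact and (4), the response $y$ in the final test for this objective has
$$\langle w,y-c\rangle\ge f^*-2^{-m}-2\rho H .$$
Since $r\le1$, the loss of $y$ is at most $2^{-m}+2\xi\le2^{1-m}\le\varepsilon$. For $k=0$, the same argument applies with $J=\{0\}$. ∎

### D.5 Proofs of Theorems 3 and 5

Suppose that all probe sets have size at most $P$. By Propositions 2 and 3, the algorithm obtains an $\varepsilon$-optimal response within
$$1+m^{C_1}\big(P+(2d+1)(m^{C_0}+1)\big)\tag{8}$$
rounds.

*Proof of Theorem 3.* Take $\beta=\tau/4$. By (1), we can choose $m=O(d+\log(\rho/\varepsilon))$. Proposition 1, Lemma 1 and the inequality $A(d-1,s-\tau)\le A(d,s)$ give
$$P\le1+160\,d^3\rho\,\ln(90d\rho)\,A(d,s).$$
Substituting into (8) proves the theorem. ∎

*Proof of Theorem 5.* Translate $y_0$ to $0$ and use it as the first recorded point. Work in the linear span of $\Omega$, on which the learner's norm still has distortion at most $\rho$. Take $\beta=d^{-1/2}$, and require in addition that $2^m\ge2/\alpha$. This allows $m=O(d+\log\frac{\rho}{\alpha\varepsilon})$.

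In every stage, $2c\in K\subseteq\Omega$ and $\alpha\mathbb B\subseteq\Omega$, so $c+\frac\alpha2\mathbb B\subseteq\Omega$. By (5), $h\le\xi\le\alpha/2$. Hence $U$ is the whole unit sphere of $W$. Since $|Nu|\ge1$ for every unit $u$, an orthonormal basis of $W$ together with its negatives is a $d^{-1/2}$-probe set. Thus $P\le2d$, and (8) completes the proof. ∎
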